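# Optimal Active Learning with Abstention for Single-Index Models with an Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning for binary classification with abstention when the regression function is an unknown increasing function (the *link*) of an unknown linear form in $D$ variables. The input marginal is arbitrary. For both fixed-cost and bounded-rate abstention, we show that the minimax number of labels needed for excess risk $\epsilon$ is
$$\tilde\Theta\Big(D^{\max\left\{1,\ \frac{\alpha-1}{s(\alpha+1)}\right\}}\ \epsilon^{-2/(1+\alpha)}\Big).$$
Here $\alpha$ is the margin exponent and $s\in(0,1]$ measures how flat the link can be. The lower bound holds even when the link and the marginal are known. The upper bound is attained in polynomial time if an input can be labelled repeatedly. With one label per input, a second polynomial-time algorithm attains the same dependence on $\epsilon$. Our regularity condition on the link is quasisymmetry, and we show that it is necessary: any family of links that is closed under rescaling and is not uniformly quasisymmetric requires $\Omega(1/\epsilon)$ labels for every $\alpha$, already in two dimensions.

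## 1 Introduction

A classifier that may abstain has to locate two level sets of the regression function $\eta$. An active learner can concentrate its labels near these sets. Shekhar, Ghavamzadeh and Javidi (2019) quantified the gain over Hölder classes, where the label complexity is exponential in the dimension. To obtain feasible algorithms they proposed the model $\eta(x)=\psi(\langle w,x\rangle)$ with an unknown invertible link $\psi$. For smooth links, they estimated $w$ from polynomially many synthesized queries.

This leaves the basic questions about the model open. How many labels does it take to learn the optimal abstaining classifier from inputs that actually occur? What is the price of not knowing the link? Which links permit fast rates, and can the rates be reached in polynomial time? We answer these questions for the *fixed-cost* setting (**Setting 1**) and the *bounded-rate* setting with unknown marginal (**Setting 2**).

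**Prior Work:** Efficient active learning under arbitrary marginals is understood when the link is known (Cesa-Bianchi et al., 2009; Dekel et al., 2012; Agarwal, 2013; Gentile et al., 2022). Zhu and Nowak (2022) treat abstention for general classes, given a regression oracle. Their bound is the product of two complexity measures, each of order $D$ for a generalized linear model.

For unknown links, the Isotron and its successors run in polynomial time but are passive (Kalai and Sastry, 2009; Kakade et al., 2011; Hu et al., 2024). Gajjar et al. (2024) and In et al. (2026) study active single-index regression, with guarantees on regression error instead of margin-dependent classification risk. Rajaraman et al. (2024) showed that flat links increase the dimension dependence of bandit problems. Repeated labelling was used by Kääriäinen (2006), and Hanneke and Yang (2015) simulated it with unlabelled data.

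**Contributions:** We give a polynomial-time algorithm with the label complexity displayed in the abstract (Section 3), and a matching lower bound (Section 4). For bi-Lipschitz links the bound is $\tilde O(D\epsilon^{-2/(1+\alpha)})$, the same as for a known linear link. For flatter links, the dependence on $D$ becomes superlinear exactly when $\alpha>(1+s)/(1-s)$. Section 4 also characterizes the rescaling-invariant families of links that admit fast rates. Section 5 treats learners that obtain only one label per input.

## 2 Preliminaries

Let $\mathcal X=[0,1]^D$, $Y\in\{0,1\}$, $\eta(x)=P(Y=1\mid X=x)$ and $\sigma=\min\{\eta,1-\eta\}$. A possibly randomized classifier $g$ takes values in $\{0,1,\bot\}$, where $\bot$ denotes abstention. Write $R(g)=P(g(X)\notin\{Y,\bot\})$ and $A(g)=P(g(X)=\bot)$.

- **Fixed Cost.** Given $\lambda\in(0,1/2)$, minimize $R_\lambda=R+\lambda A$. We set $\lambda^*=\lambda$.
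- **Bounded-Rate.** Given $\delta\in(0,1)$, minimize $R$ subject to $A\le\delta$. We let $\lambda^*\in[0,1/2]$ be a number with $P(\sigma>\lambda^*)\le\delta\le P(\sigma\ge\lambda^*)$. It is unknown to the learner. Some Bayes rule for cost $\lambda^*$ abstains with probability exactly $\delta$, so the optimal value is $\min R_{\lambda^*}-\lambda^*\delta$.

Excess risk is always measured against the best of all classifiers.

**Active learning models:** The learner receives a pool or a stream of independent inputs and chooses which to label. In the *repeated-label* model, it may request several independent labels for one input. This is a restricted form of membership query. In the *single-label* model, it may request only one. The *label complexity* is the least budget that yields, with probability at least $0.9$ under every distribution in the class, a feasible classifier with excess risk at most $\epsilon$.

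### 2.1 Definitions and Assumptions

A *link* is an increasing homeomorphism $\psi:\mathbb R\to\mathbb R$. Put $h=\psi^{-1}$. For an interval $I$, let $\mu(I)$ be the length of $h(I)$.

**(SI)** On the support of $P_X$ we have $\eta(x)=\psi(\langle w,x\rangle+w_0)$, with $\|w\|_1\le4D\,\mu([0,1])$.

**(QS)** There are $\kappa\ge1$ and $s\in(0,1]$ such that all bounded intervals $I\subseteq J$ satisfy
$$\mu(I)\le\kappa\,(|I|/|J|)^s\,\mu(J).$$

**(MA)** There are $C_0$ and $\alpha\ge0$ such that $P_X(|\eta-c^*|\le t)\le C_0t^\alpha$ for $c^*\in\{\lambda^*,1-\lambda^*\}$ and all $t>0$.

The bound on $w$ is automatic if the formula for $\eta$ holds on the whole cube. Among our upper bounds, only those of Section 5 use it.

Assumption (QS) is a quantitative form of quasisymmetry (Beurling and Ahlfors, 1956). It holds with $s=1$ for bi-Lipschitz links, which include logistic and probit links on a bounded range. It holds with $\kappa=6/s$ for $\psi(t)=\operatorname{sign}(t)|t|^{1/s}$ (Appendix B.1). It is unaffected by affine rescaling of $\psi$.

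The learner knows $\kappa$, $s$, $\alpha$ and $C_0$. The notation $\tilde O$ hides constants depending on these, and powers of $\log(D/\epsilon)$. We assume $\epsilon\le1/20$, and also $\epsilon\le\delta$ in Setting 2. Running time counts arithmetic operations.

We append a coordinate equal to $1$ to every input and write $d=D+1$, so that $h(\eta(x))$ is linear in $x\in\mathbb R^d$. Finally, let
$$\Delta_*=\epsilon^{1/(1+\alpha)},\qquad e(\alpha,s)=\max\Big\{1,\frac{\alpha-1}{s(\alpha+1)}\Big\},\qquad \Phi(q)=\min\{dq^{s-1},\,d^{1/s}\}.$$

## 3 Active Learning Algorithms

This section uses the repeated-label model with a pool of $M=\mathrm{poly}(d/\epsilon)$ inputs. Let $\Lambda=\lceil C\log(d/\epsilon)\rceil$ for a large constant $C$. "With high probability" means except with probability $\mathrm{poly}(d\Lambda/\epsilon)\,e^{-\Lambda/8}$.

To *measure $x$ to precision $a$* is to average $\lceil2\Lambda/a^2\rceil$ fresh labels of $x$. By Hoeffding's inequality, the result is within $a/2$ of $\eta(x)$ except with probability $2e^{-\Lambda}$. In the analysis we replace every inaccurate measurement by $\eta(x)$. With high probability this changes nothing. We may therefore treat measurements as independent and always accurate.

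### 3.1 Certifying the regression function at unlabelled points

**Outline of CERTIFY.** Suppose that $\eta$ is within $a$ of $p$ at a set of design points. We want to certify that $\eta(x)=p\pm O(a)$ at other points $x$, without labelling them. The function $h\circ\eta$ is linear, but extrapolation can amplify systematic errors by $\sqrt d$. Measuring $d$ design points precisely enough to absorb this factor costs $d^{1+1/s}/a^2$ labels.

Instead, we expand $h\circ\eta$ over successively finer measurements, as in multilevel Monte Carlo (Giles, 2008). The coefficients of the expansion are increments of the unknown $h$, so the sum cannot be evaluated. However, (QS) bounds these coefficients in both $\ell_1$ and $\ell_\infty$. The sum can then be large only if, for some $r$, at least $r$ of its terms exceed a threshold proportional to $1/r$. We detect this by subsampling at rate $1/r$, a device from Indyk and Woodruff (2005). Sequential measurement makes the label cost proportional to the subsampling rate, and Bessel's inequality shows that typical points pass every test.

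Define
$$\Gamma^2=64\sum_{k\ge1}\big(6k^72^{-ks}+48k^{-2}\big),\qquad B=10\kappa\Gamma,\qquad L=4\big(\kappa(1+3B)\big)^{1/s}.$$

**Steps of CERTIFY.** The inputs are a level $p$, a width $a\le1$, a tolerance $q\in(0,1)$, a known distribution $\bar Q$ on the pool, and $m=32d\Lambda$ design points $z_1,\dots,z_m$.

1. Let $\Sigma=\frac1m\sum_iz_iz_i^\top$ and $K(x,z)=x^\top\Sigma^+z$. Set
$$\mathcal A_0=\{x\in\operatorname{range}\Sigma:K(x,x)\le16d\}.$$
Let $\bar q=\max\{q,d^{-1/s}\}$ and $\bar k=\lceil\log_4(1/\bar q)\rceil$.

2. Put $a_k=2^{-k}a$ and $\omega_k=2^{-ks}$. The grid $p+a_k\mathbb Z$ cuts $[p-2a,p+2a]$ into *$k$-cells*. For a design point, let $Y_0=p$. For $k\ge1$, let $Y_k$ be a measurement to precision $a_k$, rounded to this grid. For a $k$-cell $I$, let $\xi_I=\operatorname{sign}(Y_k-Y_{k-1})$ if $I$ lies between $Y_{k-1}$ and $Y_k$, and $\xi_I=0$ otherwise.

3. For each $1\le k\le\bar k$ and each power of two $r\in[1,1/\omega_k]$, set
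$$\tau_{k,r}=\frac{\Gamma}{k^3\omega_kr},\qquad m_{k,r}=\lceil dk^9\omega_k^2r\rceil,$$
and run $\Lambda$ independent trials of the following form.
   - Mark each $k$-cell independently with probability $1/r$.
   - Draw $m_{k,r}$ design points uniformly with replacement. For each, obtain $Y_1,\dots,Y_k$ in order. Proceed to $Y_l$ only if some marked cell is contained in $[Y_{l-1}-2a_{l-1},Y_{l-1}+2a_{l-1}]$. After an early stop, record $\xi_I=0$ for all marked $I$.
   - Let $\hat g_I(x)$ be the average of $K(x,z)\xi_I$ over these draws. The trial *raises an alarm at $x$* if $|\hat g_I(x)|\ge\tau_{k,r}$ for some marked $I$.
   - Abort the trial, with no alarms, if it would use more than 20 times the number of labels in bound (6) of Appendix A.2.

4. Let $\mathcal A_1$ consist of those $x\in\mathcal A_0$ at which, for every $(k,r)$, at most a quarter of the trials raise an alarm. If $q\le d^{-1/s}$, return $\mathcal A=\mathcal A_1$.

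5. Otherwise start from $\hat v=0$ and maintain $\mathcal A=\{x\in\mathcal A_1:|\langle\hat v,x\rangle|\le B\}$. Repeatedly draw $x\sim\bar Q$ and measure it to precision $a$, with result $Y$. If $x\in\mathcal A$ and $|Y-p|>(L-1)a$, make the perceptron update
$$\hat v\leftarrow\hat v+\operatorname{sign}(Y-p)\frac{B}{16d}\Sigma^+x.$$
Return $\mathcal A$ after $\lceil\Lambda/q\rceil$ consecutive draws without an update, or once the number of updates exceeds $dq^s$.

**Lemma 1.** *Assume (SI) and (QS). Let the design be drawn independently from a distribution $Q$ on the pool, on whose support $|\eta-p|\le a$. Then CERTIFY uses $\tilde O(\Phi(q)/a^2)$ labels, and:*

1. *With high probability, $\bar Q(x\in\mathcal A,\ |\eta(x)-p|>La)\le q$. If $q\le d^{-1/s}$, this mass is zero with high probability.*
2. *$\mathbb E\,Q(\mathcal A)\ge1/4$.*

### 3.2 Estimating a level set

Given a level $c$ and a scale $\Delta\le1$, cut the line at $c$ and at $c\pm2^i\Delta$ for $i\ge0$. Divide each piece into $\lceil2L\rceil$ equal *windows*, and keep the $V=O(L\log(2/\Delta))$ windows that meet $[0,1]$. A window with centre $p$ and length $a$ satisfies
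$$La\le\tfrac12\max\{\Delta,|p-c|\}.\tag{1}$$

**Steps of ESTIMATE$(U,c,\Delta,q)$.** Here $U$ is a subset of the pool. Repeat the following for $T=24V\Lambda$ rounds, or until no point of $U$ remains.

1. Let $\bar Q$ be uniform on the remaining points. Draw $Vm$ points from $\bar Q$ and measure each to precision $\Delta/\lceil2L\rceil$.
2. Take the first window containing at least $m$ of the measurements. Use the first $m$ corresponding points as the design.
3. Run CERTIFY with the centre $p$ and length $a$ of this window, and tolerance $q/T$. Set $\hat\eta(x)=p$ for all $x\in\mathcal A$ that have no value yet, and remove them.

Inputs that never receive a value get $\hat\eta(x)=c$.

**Lemma 2.** *ESTIMATE uses $\tilde O(\Phi(q)/\Delta^2)$ labels. With high probability, all but a fraction $q$ of $U$ satisfy*
$$|\hat\eta-\eta|\le\tfrac12\max\{\Delta,|\hat\eta-c|\}.\tag{2}$$
*If $q\le d^{-1/s}$, then with high probability all of $U$ satisfies (2).*

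**Steps of LEVELSET$(c)$.** Draw a fresh pool $U_0$. For $j=0,1,\dots$, put
$$\Delta_j=2^{-j},\qquad q_j=2^{-(1+\alpha)}\min\{1,\epsilon/\Delta_j^{1+\alpha}\},$$
and compute $\hat\eta_j=\mathrm{ESTIMATE}(U_j,c,\Delta_j,q_j)$. Undecided inputs with $|\hat\eta_j-c|>\Delta_j$ receive the value $b_c=\mathbf 1\{\hat\eta_j>c\}$. The pool points still undecided form $U_{j+1}$. Stop after the first $j$ with $2\Delta_j\le\Delta_*$, and set $b_c=0$ on all undecided inputs. This defines $b_c$ on all of $\mathcal X$.

### 3.3 Settings 1 and 2

Let $g_\lambda$ output $0$ if $b_\lambda=0$, output $1$ if $b_\lambda=b_{1-\lambda}=1$, and abstain otherwise. In Setting 1, **Algorithm 1** returns $g_\lambda$.

In Setting 2, let $g_0$ always abstain. Note that $g_{1/2}$ never abstains. Algorithm 1 bisects on $\lambda\in[0,1/2]$, estimating each $A(g_\lambda)$ to within $\epsilon$ from fresh unlabelled data. It stops at $\lambda_1<\lambda_2\le\lambda_1+\Delta_*$ whose estimated rates bracket $\delta-\epsilon$. It returns the mixture of $g_{\lambda_1}$ and $g_{\lambda_2}$ with estimated rate $\delta-\epsilon$.

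**Theorem 1.** *Assume (SI), (QS) and (MA). In both settings, with high probability, Algorithm 1 returns a feasible classifier with excess risk $O(\epsilon\log(1/\epsilon))$. It uses*
$$n=\tilde O\big(D^{e(\alpha,s)}\,\epsilon^{-2/(1+\alpha)}\big)$$
*labels, $\tilde O(n/\epsilon^2)$ unlabelled inputs, and time polynomial in $n/\epsilon$.*

Rescaling $\epsilon$ moves the logarithm into the label bound. Appendix A proves Lemmas 1 and 2 and Theorem 1.

**Remark 1.** By Lemma 2, $\tilde O(D^{1/s}/\Delta^2)$ labels suffice to place *every* pool point with $|\eta-c|\ge2\Delta$ on the correct side of $c$. The size of the pool enters only through logarithms, and (MA) is not needed.

## 4 Lower Bounds

The results of this section apply to any learner that requests labels in the support of $P_X$, with any number of repetitions and unlimited computation. Proofs are in Appendix B.

**Theorem 2.** *Fix $s$, $\alpha$ and $\lambda$, taking $\lambda=1/4$ in Setting 2. Let $\kappa\ge6/s$ and $C_0\ge\min\{\lambda,\frac12-\lambda\}^{-\alpha}$. There are constants $c_1,D_0>0$, independent of $D$ and $\epsilon$, such that for $D\ge D_0$ and $\epsilon\le c_1D^{-1/s}$ the label complexity in either setting is at least*
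$$c_1\,(\log D)^{-1/s}\,D^{e(\alpha,s)}\,\epsilon^{-2/(1+\alpha)}.$$
*This holds even if $\psi$ and $P_X$ are known.*

Next we show that (QS) is the exact condition for fast rates.

**Theorem 3.** *Let $\Psi$ be a family of links closed under $\psi\mapsto a\psi+b$ for $a>0$ and $b\in\mathbb R$. Exactly one of the following holds.*

1. *All members of $\Psi$ satisfy (QS) with a common pair $(\kappa,s)$, so Theorem 1 applies for every $\alpha$.*
2. *For every $D\ge2$, every $\alpha$ and all sufficiently large $C_0$, the label complexity in Setting 1 over links in $\Psi$ is $\Omega(1/\epsilon)$.*

## 5 Computationally Feasible Algorithms with Single Labels

Repeated labels can be simulated by waiting for nearly identical inputs, but the wait can be exponentially long. **Algorithm 2** avoids it by assigning each input to a window *before* seeing the label.

The assignment uses defensive forecasting (Foster, 1999; Vovk et al., 2005). This keeps the residuals in each window nearly uncorrelated with linear functions, a form of online multicalibration (see Luo et al., 2025). A label is requested only if the input has high leverage in every window, which extends the rule of Cesa-Bianchi et al. (2009). Appendix C gives the steps and the analysis.

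**Theorem 4.** *Assume (SI), (QS) and (MA). In the single-label stream model, the following hold in both settings.*

1. *With an unlimited stream, the label complexity is $\tilde O(D^{e(\alpha,s)}\epsilon^{-2/(1+\alpha)})$.*
2. *With probability at least $0.9$, Algorithm 2 returns a feasible classifier with excess risk $O(\epsilon\log(1/\epsilon))$ from $n=\tilde O(D^{2+4/s}\epsilon^{-2/(1+\alpha)})$ labels. Its stream length and running time are polynomial in $n/\epsilon$.*

## 6 Discussion

**Improvement over Passive Learning.** In the first hard family of Appendix B.1, only a fraction of order $\epsilon^{\alpha/(1+\alpha)}$ of random labels is informative. A passive learner therefore needs $\Omega(D\epsilon^{-(2+\alpha)/(1+\alpha)})$ labels. That exponent of $1/\epsilon$ always exceeds one, whereas the active exponent tends to zero as $\alpha$ grows.

**Role of the Assumptions.** No differentiability of the link is needed. The exponent of $D$ depends on the link only through its flatness. Setting 2 does not need the detectability assumption of Shekhar et al. (2019). The bisection may end far from $\lambda^*$, but in that case the rate constraint itself limits the mass of wrong decisions.

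## 7 Conclusions and Future Work

We determined, up to logarithms, the minimax label complexity of classification with abstention in single-index models with a quasisymmetric link. Ignorance of the link, of the marginal and of the bounded-rate threshold together cost only polylogarithmic factors.

Three questions remain open. We do not know whether the optimal power of $D$ is attainable in polynomial time with single labels. Our lower bounds do not cover membership queries outside the support of $P_X$. Finally, our results assume a well-specified model and do not settle the agnostic problem raised by Shekhar et al. (2019).

## Appendix A: Proofs from Section 3

### A.1 Two auxiliary lemmas

**Lemma 3.** *Assume (QS).*

1. *Let $H(y)=(h(y)-h(p))/\mu([p-2a,p+2a])$. Then $|y-p|+2a\le4a\,(\kappa(1+|H(y)|))^{1/s}$.*
2. *There is $C=C(\kappa,s)$ with $\mu([-1,2])\le C|I|^{-C}\mu(I)$ for all intervals $I\subseteq[-1,2]$.*

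*Proof.* Part 1 is trivial if $|y-p|\le2a$. Otherwise apply (QS) with $I=[p-2a,p+2a]$ and $J$ the convex hull of $I\cup\{y\}$. Here $|J|=|y-p|+2a$ and $\mu(J)\le(1+|H(y)|)\mu(I)$.

For part 2, put $\theta=(2\kappa)^{-1/s}$. If $I'$ is adjacent to $I$ and $|I'|=\theta|I|$, then (QS) gives $\mu(I')\le\frac12\mu(I\cup I')$, that is, $\mu(I')\le\mu(I)$. So dilating an interval by $1+2\theta$ at most triples its measure. Iterate until the interval covers $[-1,2]$. ∎

The reweighting in the next proof is due to Cohen et al. (2015).

**Lemma 4.** *Let $Q$ have finite support in $\mathbb R^d$, and let $\Sigma$ be the second moment matrix of $m=32d\Lambda$ independent draws from $Q$. There is a set $\mathcal G$ with $Q(\mathcal G)\ge3/4$ such that, except with probability $de^{-\Lambda}$,*
$$\mathbb E_Q[\mathbf 1_{\mathcal G}\,xx^\top]\preceq2\Sigma.\tag{3}$$

*Proof.* For weights $\theta(x)\in[0,1]$, write $\Sigma_\theta=\mathbb E_Q[\theta(x)xx^\top]$. Fix $\gamma>0$, and maximize $\mathbb E_Q\theta$ subject to $\theta(x)xx^\top\preceq4d(\Sigma_\theta+\gamma I)$ for all $x$ in the support. The feasible set is compact and nonempty.

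At a maximizer, $\theta(x)<1$ implies $\theta(x)x^\top(\Sigma_\theta+\gamma I)^{-1}x=4d$, since otherwise $\theta(x)$ could be increased. The expectation of the left side is at most $d$, so $Q(\theta<1)\le1/4$. Letting $\gamma\to0$ along a subsequence gives weights with $\theta(x)xx^\top\preceq4d\Sigma_\theta$ that equal $1$ on a set $\mathcal G$ of mass at least $3/4$.

The matrix Chernoff bound (Tropp, 2012) states the following. The average of $m$ independent positive semidefinite matrices of size at most $d$, each with identity mean and norm at most $R$, dominates $I/2$ except with probability $de^{-m/(8R)}$. Apply it on the range of $\Sigma_\theta$, after whitening, with $R=4d$. This gives
$$\Sigma\succeq\frac1m\sum_i\theta(z_i)z_iz_i^\top\succeq\tfrac12\Sigma_\theta,$$
which implies (3). ∎

### A.2 Proof of Lemma 1

Condition on the design, and let $z$ be uniform on it. Let $H$ be as in Lemma 3 and put $\bar\mu=\mu/\mu([p-2a,p+2a])$. Let $f$ be the linear function that equals $H\circ\eta$ on the support, as given by (SI). For $x\in\operatorname{range}\Sigma$,
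$$f(x)=\mathbb E_z[K(x,z)f(z)],\qquad\mathbb E_zK(x,z)^2=K(x,x).$$
The map $\varphi\mapsto\mathbb E_z[K(\cdot,z)\varphi(z)]$ is the least-squares projection onto linear functions on the design. In particular it does not increase the second moment.

**Expansion.** We have $|Y_k-\eta(z)|\le a_k$ for all $k\ge0$. Hence $Y_k\in[p-2a,p+2a]$, and at most three $k$-cells have $\xi_I\ne0$. Moreover,
$$H(Y_k)-H(Y_{k-1})=\sum_{k\text{-cells }I}\bar\mu(I)\,\xi_I.$$
The weights $\bar\mu(I)$ sum to $1$, and by (QS) each is at most $\kappa\omega_k$. Also $H(Y_0)=0$ and $|f(z)-H(Y_{\bar k})|\le\kappa\omega_{\bar k}$.

Put $g_I(x)=\mathbb E[K(x,z)\xi_I]$, where the expectation includes the measurements. Telescoping and projecting gives a vector $v$ such that, on the range of $\Sigma$,
$$f(x)=\sum_{k=1}^{\bar k}\ \sum_{k\text{-cells }I}\bar\mu(I)g_I(x)+\langle v,x\rangle,\qquad\|v\|_\Sigma^2:=v^\top\Sigma v\le\kappa^2\bar q^{\,s}.\tag{4}$$
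For each $k$, the projection property also gives
$$\sum_{k\text{-cells }I}\mathbb E_z\,g_I(z)^2\le\sum_I\mathbb E\,\xi_I^2\le3.\tag{5}$$

**Cost.** Imagine that all of $Y_1,\dots,Y_k$ are drawn in advance, independently of the marks. This defines $\hat g_I$ for every cell, marked or not.

A cell with $\xi_I\neq0$ lies within $a_{k-1}$ of $\eta(z)$. It therefore lies within $2a_{l-1}$ of $Y_{l-1}$ for every $l\le k$. So early stopping records the correct values for the marked cells.

The interval tested before measuring $Y_l$ contains at most $8\cdot2^{k-l}$ cells. Thus $Y_l$ is measured with probability at most $8\cdot2^{k-l}/r$, and it costs at most $3\Lambda4^l/a^2$ labels. The expected number of labels in a trial is at most
$$48\,\Lambda\,m_{k,r}\,4^k/(ra^2).\tag{6}$$
By Markov's inequality, a trial aborts with probability at most $1/20$.

Since $4^{\bar k}\le4/\bar q$ and $d\bar q^{\,s}\ge1$, bound (6) is $\tilde O(d\bar q^{\,s-1}/a^2)=\tilde O(\Phi(q)/a^2)$. There are $\tilde O(1)$ trials. Step 5 runs only when $\bar q=q$, and it makes $\tilde O(dq^s/q)$ measurements. This proves the label bound.

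**Soundness of the tests.** Fix $x\in\mathcal A_0$ and a pair $(k,r)$, and write $\tau=\tau_{k,r}$. We have $\sum_I\operatorname{Var}\hat g_I(x)\le3K(x,x)/m_{k,r}$ and $m_{k,r}r\tau^2\ge dk^3\Gamma^2$. Therefore
$$\frac1{r\tau^2}\sum_I\operatorname{Var}\hat g_I(x)\le\frac{48}{\Gamma^2k^3}\le\frac1{64}.\tag{7}$$

Call $x$ *heavy at $(k,r)$* if at least $r$ of the $k$-cells have $|g_I(x)|\ge2\tau$. In that case, one of these cells is marked with probability at least $1-1/e$. By Chebyshev's inequality and (7), the probability that some marked cell has $|\hat g_I(x)-g_I(x)|\ge\tau$ is at most $1/64$. So a trial raises an alarm with probability at least
$$1-\frac1e-\frac1{64}-\frac1{20}>\frac12.$$
By Hoeffding's inequality, a heavy point enters $\mathcal A_1$ with probability at most $e^{-\Lambda/8}$. Hence, with high probability, no pool point of $\mathcal A_1$ is heavy at any $(k,r)$. Call this event $\mathcal E$.

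Take such a point, fix $k$, and rank the $k$-cells by decreasing $|g_I(x)|$. Every cell of rank at least $r$ has $|g_I(x)|<2\tau_{k,r}$. Let $r_{\max}>1/(2\omega_k)$ be the largest $r$ used.

- For each of the at most $k$ smaller values of $r$, the ranks in $[r,2r)$ contribute at most $r\cdot\kappa\omega_k\cdot2\tau_{k,r}=2\kappa\Gamma/k^3$ to $\sum_I\bar\mu(I)|g_I(x)|$.
- The remaining cells have total weight at most $1$, and contribute at most $2\tau_{k,r_{\max}}\le4\Gamma/k^3$.

Level $k$ thus contributes at most $6\kappa\Gamma/k^2$. Summing over $k$ in (4) shows that, on $\mathcal E$,
$$|f(x)-\langle v,x\rangle|\le B\quad\text{for every pool point }x\in\mathcal A_1.\tag{8}$$

**Proof of part 1.** If $q\le d^{-1/s}$, then $|\langle v,x\rangle|\le\|v\|_\Sigma\sqrt{16d}\le4\kappa\le B$ on $\mathcal A_0$. By (8), pool points of $\mathcal A$ have $|f|\le2B$, and Lemma 3 gives $|\eta-p|\le La$.

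Otherwise, consider an update at $x$, and let $\varsigma=\operatorname{sign}(Y-p)$. Then $\varsigma(\eta(x)-p)>(L-2)a$, so Lemma 3 gives $\varsigma f(x)>3B$. By (8) and $x\in\mathcal A$, we get $\varsigma\langle v-\hat v,x\rangle\ge B$. The update therefore decreases $\|v-\hat v\|_\Sigma^2$ by at least
$$\frac{2B^2}{16d}-\frac{B^2K(x,x)}{(16d)^2}\ge\frac{B^2}{16d}.$$
On $\mathcal E$, there are consequently at most $16\kappa^2dq^s/B^2\le dq^s$ updates, and $\|\hat v\|_\Sigma\le2\|v\|_\Sigma\le2\kappa$ throughout.

Drawing a point of $\mathcal A$ with $|\eta-p|>La$ always triggers an update. If such points have $\bar Q$-mass above $q$, the current $\hat v$ survives $\lceil\Lambda/q\rceil$ draws with probability at most $e^{-\Lambda}$. A union bound over the updates proves part 1.

**Proof of part 2.** Suppose (3) holds. Then $\mathcal G\subseteq\operatorname{range}\Sigma$ and $\mathbb E_Q[\mathbf 1_{\mathcal G}K(x,x)]\le2d$, so $Q(\mathcal G\setminus\mathcal A_0)\le1/8$.

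At $x\in\mathcal A_0$, a trial raises an alarm with probability at most $(r\tau^2)^{-1}\sum_I\mathbb E\,\hat g_I(x)^2$. Note that $(r\tau^2)^{-1}\le k^6\omega_k/\Gamma^2$. By (3), (5) and (7), the integral of the alarm probability over $\mathcal G\cap\mathcal A_0$ is at most
$$(6k^6\omega_k+48k^{-3})/\Gamma^2.$$
By Markov's inequality, rejection at $(k,r)$ is at most four times as likely as an alarm. There are at most $2k$ values of $r$. By the choice of $\Gamma$, Step 4 removes expected mass at most $1/8$ from $\mathcal G$.

On $\mathcal E$, inequality (3) shows that Step 5 removes mass at most $2\|\hat v\|_\Sigma^2/B^2\le1/8$ from $\mathcal G$. Thus $\mathbb E\,Q(\mathcal A)$ is at least $3/4-3/8$, less the small probability that (3) or $\mathcal E$ fails. ∎

### A.3 Proof of Lemma 2

Fix a round, and condition on the windows into which the $Vm$ measurements fall. The design is then an independent sample from the law $Q$ of $x\sim\bar Q$ given that its measurement lies in the chosen window. On the support of $Q$ we have $|\eta-p|\le a$. If $\pi$ is the probability of that window, then $\bar Q\ge\pi Q$ as measures.

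A window with $\pi<1/(2eV)$ receives $m$ measurements with probability at most $\binom{Vm}{m}\pi^m\le2^{-m}$. By Lemma 1, the round therefore removes an expected fraction of at least
$$\frac{1-V2^{-m}}{8eV}\ge\frac1{24V}$$
of the remaining points. After $T$ rounds, the expected number of points left is at most $Me^{-\Lambda}$.

By (1) and Lemma 1, with high probability each round assigns a value violating (2) to at most a fraction $q/T$ of $U$, and to none if $q\le d^{-1/s}$. The label bound follows from $T=\tilde O(1)$, $\Phi(q)\ge d$ and $\Phi(q/T)\le T\Phi(q)$. ∎

### A.4 Proof of Theorem 1

**Labels.** Put $y=\Delta_j/\Delta_*$, so that $y\ge1/4$. By Lemma 2, stage $j$ of LEVELSET uses
$$\tilde O\Big(\Delta_*^{-2}\,y^{-2}\min\big\{d\,y^{(1+\alpha)(1-s)},\ d^{1/s}\big\}\Big)$$
labels. If $(1+\alpha)(1-s)\le2$, this is $\tilde O(d\Delta_*^{-2})$. Otherwise the maximum over $y$ is at $y^{1+\alpha}=d^{1/s}$, and equals $\tilde O(d^{(\alpha-1)/(s(\alpha+1))}\Delta_*^{-2})$. These are the two cases of $e(\alpha,s)$. There are $\tilde O(1)$ stages and calls in total. All other work is linear algebra on polynomially many points and cells.

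**Accuracy of a level set.** Let $c^*$ be the nearer to $c$ of $\lambda^*$ and $1-\lambda^*$. We claim that, with high probability,
$$P_X\big(b_c\ne\mathbf 1\{\eta>c\},\ |\eta-c|\ge t\big)=O(\epsilon/t)\quad\text{for all }t\ge\max\{\Delta_*,|c-c^*|/4\}.\tag{9}$$

Let $\hat P$ be the uniform measure on the pool, and fix such a $t\le1$. By (MA) and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, all $t'\ge t$ satisfy
$$\hat P(|\eta-c|\le t')\le C_0(5t')^\alpha+\epsilon=O(t'^\alpha).$$
Let $j$ be the first index with $2\Delta_j\le t$.

A point that satisfies (2) at stage $i$ is either decided correctly, or stays undecided and has $|\eta-c|<2\Delta_i$. Hence, for $i<j$,
$$\hat P(U_{i+1})\le O(\Delta_i^\alpha)+2^{-(1+\alpha)}\hat P(U_i).$$
By induction, $\hat P(U_i)=O(\Delta_i^\alpha)$ for $i\le j$. A misclassified point with $|\eta-c|\ge t$ must violate (2) at some stage $i\le j$. The mass of such points is at most
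$$\sum_{i\le j}q_i\hat P(U_i)=O\Big(\sum_{i\le j}\epsilon/\Delta_i\Big)=O(\epsilon/t).$$

We pass from $\hat P$ to $P_X$ by compression. Fix the random bits used for marking cells and resampling designs. Then $b_c$ is determined by the at most $n$ pool points drawn, the $n$ labels, and the numbers of rounds. There are $\exp(\tilde O(n))$ such descriptions in terms of pool indices. For each one, the other pool points are independent of the classifier described. Apply DKW to $|\eta-c|\,\mathbf 1\{b_c\text{ is wrong}\}$ and take a union bound. For a suitable $M=\tilde O(n/\epsilon^2)$, the two measures of the event in (9) differ by at most $\epsilon$, uniformly in $t$. This proves (9).

The rest of the proof uses only (9) and (MA).

**Setting 1.** The conditional risk of $g$ at cost $\lambda$ is
$$\eta+\mathbf 1\{g\ne0\}(\lambda-\eta)+\mathbf 1\{g=1\}(1-\lambda-\eta).$$
Let $\ell_\lambda(g)$ be its excess over the pointwise minimum. This excess is a sum of two terms: $|\eta-\lambda|$ if the first indicator is wrong, and $|\eta-1+\lambda|$ if the second is wrong.

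For $g=g_\lambda$, each term is at most $\max_{c\in\{\lambda,1-\lambda\}}|\eta-c|\,\mathbf 1\{b_c\text{ is wrong}\}$. Indeed, if the second indicator is wrong while $b_{1-\lambda}$ is right, then $\eta>1-\lambda$ and $b_\lambda$ is wrong. So (9) gives
$$P\big(\ell_\lambda(g_\lambda)\ge2t\big)=O(\epsilon/t)\quad\text{for }t\ge\max\{\Delta_*,|\lambda-\lambda^*|/4\}.\tag{10}$$
This also holds for $g_0$, since $\ell_0(g_0)=0$. For any $g$, the same decomposition and (MA) give
$$P(0<\ell_{\lambda^*}(g)\le t)\le2C_0t^\alpha.\tag{11}$$
Take $\lambda=\lambda^*$. By (11), losses below $2\Delta_*$ contribute $O(\epsilon)$. By integrating (10), larger losses contribute $O(\epsilon\log(1/\epsilon))$.

**Setting 2.** With high probability, the output $\hat g$ has $A(\hat g)\in[\delta-2\epsilon,\delta]$. It is then feasible, and its excess risk is at most $\mathbb E\,\ell_{\lambda^*}(\hat g)+\epsilon$.

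Let $t_0=\max\{\Delta_*,|\lambda_1-\lambda^*|,|\lambda_2-\lambda^*|\}$. For a fixed classifier, $\ell_\lambda$ is 1-Lipschitz in $\lambda$. So (10) gives $P(\ell_{\lambda^*}(\hat g)\ge3t)=O(\epsilon/t)$ for $t\ge t_0$, and losses above $3t_0$ contribute $O(\epsilon\log(1/\epsilon))$. If $t_0\le4\Delta_*$, then (11) handles the remaining losses.

Suppose instead that $t_0>4\Delta_*$. It suffices to show that $P(\ell_{\lambda^*}(\hat g)>0)=O(\epsilon/t_0)$. Both $\lambda_i$ lie on the same side of $\lambda^*$, at distance at least $3t_0/4$. By (10), $P(\ell_{\lambda_i}(g_{\lambda_i})\ge t_0/2)=O(\epsilon/t_0)$.

- *Case $\lambda_i>\lambda^*$.* Where $\sigma\le\lambda^*$, abstaining or predicting the less likely label incurs $\ell_{\lambda_i}\ge t_0/2$. These mistakes therefore have probability $O(\epsilon/t_0)$. Since $A(\hat g)\ge P(\sigma>\lambda^*)-2\epsilon$, the remaining mistakes satisfy
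$$P(\hat g\ne\bot,\ \sigma>\lambda^*)\le P(\hat g=\bot,\ \sigma\le\lambda^*)+2\epsilon=O(\epsilon/t_0).$$

- *Case $\lambda_i<\lambda^*$.* Predicting the less likely label anywhere, or failing to abstain where $\sigma\ge\lambda^*$, incurs $\ell_{\lambda_i}\ge t_0/2$. Since $A(\hat g)\le P(\sigma\ge\lambda^*)$, the remaining mistakes satisfy
$$P(\hat g=\bot,\ \sigma<\lambda^*)\le P(\hat g\ne\bot,\ \sigma\ge\lambda^*)=O(\epsilon/t_0).$$

This completes the proof. ∎

## Appendix B: Proofs of the Lower Bounds

All hypotheses within a family below share one marginal, so unlabelled data carry no information about the hypothesis. Hiding one special point among nearly orthogonal vectors follows Du et al. (2020). Hiding it on a convex curve follows Dasgupta (2005).

**Lemma 5.** *Let $N\ge4$. Suppose $\eta_0,\dots,\eta_N$ agree on the support except at points $x_1,\dots,x_N$, where they take values in $[\lambda/2,1/2]$. Suppose also that, for $j\ge1$,*
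$$|\eta_j(x_j)-\eta_0(x_j)|\le2\Delta,\qquad|\eta_j(x_i)-\eta_0(x_i)|\le2\Delta\vartheta\quad(i\ne j).$$
*Then identifying $j\in\{1,\dots,N\}$ with probability $0.9$ requires $\Omega\big(\Delta^{-2}/(N^{-1}+\vartheta^2)\big)$ labels.*

*Proof.* Let $P_j$ be the law of the interaction under $\eta_j$, and let $n_j$ count the requests at $x_j$. The chain rule gives $\mathrm{KL}(P_0\|P_j)\le C\Delta^2(\mathbb E_0n_j+n\vartheta^2)$. By Pinsker's and Jensen's inequalities, the average success probability is at most
$$1/N+\sqrt{Cn\Delta^2(N^{-1}+\vartheta^2)/2}.$$
Requiring this to be at least $0.9$ gives the claim. ∎

### B.1 Proof of Theorem 2

**The power link satisfies (QS).** Let $h(y)=\operatorname{sign}(y)|y|^s$ and $m_I=\max_{y\in I}|y|$. Then
$$s|I|m_I^{s-1}\le\mu(I)\le2|I|m_I^{s-1}.$$
For $I\subseteq J$ we have $m_J\le m_I+|J|$ and $m_I\ge|I|/2$, so $m_J/m_I\le3|J|/|I|$. This gives (QS) with $\kappa=6/s$.

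**Common structure.** In Setting 1, put $\delta=1/2$. Let $D'=D-2$ and $\pi_0=\min\{\delta,1-\delta\}$. The support has $N$ hard points $x_i=((\mathbf 1+v_i)/2,0,0)$ with $v_i\in[-1,1]^{D'}$. Each has mass $\pi_0(\Delta/2)^\alpha/N$.

There are also two anchors, $(\mathbf 1/2,1,0)$ and $(\mathbf 1/2,0,1)$. We choose the last two weights so that $\eta$ equals $1/2$ and $0$ at them. In each family, the number of hard points with $\eta>\lambda$ is the same under all hypotheses. We can therefore fix the anchor masses so that $P(\sigma>\lambda)=\delta$. Then $\lambda^*=\lambda$ is valid in Setting 2, and the excess risk of a feasible classifier is at least its fixed-cost excess risk.

All hard points will satisfy $\Delta/2\le|\eta-\lambda|\le2\Delta$, and the condition on $\epsilon$ makes $\Delta$ smaller than any required constant. The stated bound on $C_0$ then gives (MA). Let $\hat b\in[0,1]^N$ list the learner's abstention probabilities at the hard points, and let $b$ list the optimal ones. The excess risk is at least
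$$\pi_0(\Delta/2)^{1+\alpha}\,\|\hat b-b\|_1/N.\tag{12}$$

**First family.** Let the $v_i$ be the $N=2D'$ signed basis vectors. Take the identity link and $\eta_\theta(x_i)=\lambda+\Delta\langle\theta,v_i\rangle$. Here $\|w\|_1\le2D\Delta+1$, so (SI) holds. By the Varshamov–Gilbert bound, we can let $\theta$ range over at least $2^{D'/8}$ sign vectors with pairwise Hamming distance at least $D'/8$.

The optimal vectors $b$ are then $N/8$ apart. Choose $\pi_0(\Delta/2)^{1+\alpha}=32\epsilon$. By (12), excess risk $\epsilon$ identifies $\theta$. Each label contributes $O(\Delta^2)$ to the divergence between any two hypotheses. Fano's inequality gives
$$n=\Omega(D/\Delta^2)=\Omega(D\epsilon^{-2/(1+\alpha)}).$$

**Second family.** Let $N=\lceil D^{1/s}\rceil$ and $\zeta=\sqrt{6\log N/D'}$. For large $D$ we have $\zeta\le1/4$. By Hoeffding's inequality and a union bound, there are sign vectors $v_1,\dots,v_N$ with $|\langle v_i,v_j\rangle|\le\zeta D'$ for $i\ne j$. Put
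$$\psi(t)=\lambda-\Delta+2\Delta\operatorname{sign}(t)|t|^{1/s},\qquad\eta_j(x_i)=\psi(\langle v_j,v_i\rangle/D').$$
Here $\|w\|_1\le2+2\mu([0,1])\le4\mu([0,1])$, so (SI) holds.

Under $\eta_j$, the only hard point above $\lambda$ is $x_j$. Choose $\pi_0(\Delta/2)^{1+\alpha}=2N\epsilon$. By (12), excess risk $\epsilon$ identifies $j$. Apply Lemma 5 with $\eta_0=\lambda-\Delta$ on the hard points and $\vartheta=\zeta^{1/s}$. This gives
$$n=\Omega\Big((D/\log D)^{1/s}\,(N\epsilon)^{-2/(1+\alpha)}\Big)=\Omega\Big((\log D)^{-1/s}D^{\frac{\alpha-1}{s(\alpha+1)}}\epsilon^{-2/(1+\alpha)}\Big).$$
The larger of the two bounds proves the theorem. ∎

### B.2 Proof of Theorem 3

Let $\Theta$ be the supremum of
$$\frac{|\psi(t+u)-\psi(t)|}{|\psi(t)-\psi(t-u)|}$$
over $\psi\in\Psi$, $t\in\mathbb R$ and $u\ne0$.

**Case $\Theta<\infty$.** Tripling an interval about its centre multiplies the length of its image under $\psi$ by at most $1+2\Theta$. For $I\subseteq J$, let $k=\lceil\log_2(\mu(J)/\mu(I))\rceil$. Tripling $h(I)$ a total of $k$ times covers $h(J)$, so $|J|\le(1+2\Theta)^k|I|$. This is (QS) with $\kappa=2$ and $s=1/\log_2(1+2\Theta)$.

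**Case $\Theta=\infty$.** Fix $N\ge4$. Choose $\psi,t,u$ for which the ratio exceeds $N^{N^2}$. Put $t_i=t+iu/N^2$ and $\phi_i=|\psi(t_i)-\psi(t-u)|$. Since $\phi_{N^2}\ge N^{N^2}\phi_0$, some $0\le i<N^2$ has $\phi_{i+1}\ge N\phi_i$.

Let $\Delta=\frac12\min\{\lambda,\frac12-\lambda\}$. Rescale $\psi$ within $\Psi$ so that
$$\psi(t-u)=\lambda-\Delta\operatorname{sign}u,\qquad\psi(t_{i+1})=\lambda+\Delta\operatorname{sign}u.$$
Let $P_X$ be uniform on the points $x_l=(l/N,l^2/N^2)$, $1\le l\le N$, and set
$$\eta_j(x_l)=\psi\big(t_{i+1}-(l-j)^2u/N^2\big).$$
The argument is affine in $x_l$, with $\|w\|_1\le3|u|\le3\mu([0,1])$.

For $l\ne j$, the argument lies between $t-u$ and $t_i$. So $\eta_j(x_l)$ is within $2\Delta/N$ of $\eta_0:=\psi(t-u)$, while $\eta_j(x_j)$ lies on the other side of $\lambda$. All values are at least $\Delta/2$ from both thresholds, so (MA) holds with $C_0=(2/\Delta)^\alpha$.

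Excess risk $\Delta/(4N)$ identifies $j$. By Lemma 5 with $\vartheta=1/N$, this takes $\Omega(N)$ labels. Choose $N=\lfloor\Delta/(4\epsilon)\rfloor$.

The two alternatives exclude each other, by Theorem 1 with any $\alpha>1$. ∎

## Appendix C: Details from Section 5

### C.1 Proof of Theorem 4, part 1

Partition the cube into cells of side $\xi$. Within a cell, (SI) shows that $h\circ\eta$ varies by at most $4D\xi\,\mu([0,1])$. By Lemma 3, we can choose $\xi$, depending only on $D,n,\kappa,s$, so that $\eta$ varies by at most $1/(20n)$ there.

Run Algorithm 1. Answer each request for a pool point by labelling the next stream point in the same cell. Such a point arrives almost surely. This run can be coupled with a repeated-label run so that the two agree except with probability $1/20$. ∎

### C.2 Steps of Algorithm 2

Algorithm 2 is Algorithm 1 with LEVELSET$(c)$ replaced by the procedure below.

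Let $\Xi=C'd\log(d/\epsilon)$ for a large constant $C'$. Use the windows of Section 3.2, with $\Delta=\Delta_*/2$ and with $L'=4(5\kappa\Xi)^{1/s}$ in place of $L$. Number them $1,\dots,V$ from left to right. Window $i$ has centre $p_i$, length $a_i$ and threshold $\tau_i=a_i^2/(64V\Xi\Lambda)$.

For the analysis, write
$$f_i(x)=\frac{h(\eta(x))-h(p_i)}{\mu([p_i-2a_i,p_i+2a_i])}=\langle u_i,x\rangle.$$
By (SI) and Lemma 3, $\|u_i\|_2\le(\Xi/\epsilon)^{O(1)}$, with a known bound. So we can fix $\gamma=(\epsilon/\Xi)^{O(1)}$ such that $\gamma\|u_i\|_2\le\sqrt{\tau_i}$ for all $i$.

Initialize $W_i=\gamma^2I$ and $S_i=0$. Window $i$ *accepts* $x$ if $x^\top W_i^{-1}x\le\tau_i$. Process each stream point $x$ as follows.

1. If some window accepts $x$, skip it.
2. Otherwise, for each $i$, choose $\theta_i\in(0,1)$ so that $z_i=\theta_ix$ satisfies $z_i^\top W_i^{-1}z_i=\tau_i$. Put $G_i=S_i^\top W_i^{-1}z_i$.
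3. Choose a forecast $p$ and a window.
   - If $G_1\le0$, take $p=0$ and window $1$.
   - Otherwise, if $G_V\ge0$, take $p=1$ and window $V$.
   - Otherwise, find $i$ with $G_i>0\ge G_{i+1}$. Let $p$ be the common endpoint of these two windows. Randomize between them so that the chosen $G$ has mean zero.
4. Request the label $y$. For the chosen window $i$, add $(y-p)z_i$ to $S_i$ and add $z_iz_i^\top$ to $W_i$.

Stop after $\lceil\Lambda/\epsilon\rceil$ consecutive skips. Set $b_c(x)=\mathbf 1\{p_i>c\}$ for the first window $i$ that accepts $x$, and $b_c(x)=0$ if there is none.

### C.3 Proof of Theorem 4, part 2

**Labels.** Suppose window $i$ is updated $N_i$ times. Each update multiplies $\det W_i$ by $1+\tau_i$ and raises its trace by at most $d$. Hence
$$N_i\log(1+\tau_i)\le d\log(1+N_i/\gamma^2).$$
It follows that $\tau_iN_i=O(d\log(\Xi/\epsilon))\le\Xi$, for $C'$ large enough. The total number of labels is at most
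$$\sum_i\Xi/\tau_i=\tilde O(\Xi^2L'^4/\Delta_*^2)=\tilde O(D^{2+4/s}\epsilon^{-2/(1+\alpha)}).$$

**Residuals.** Let $T_i=\sum(y-\eta(x))z_i$, summed over the updates of window $i$. Consider the potential
$$\sum_i\big(\|S_i\|^2_{W_i^{-1}}+\|T_i\|^2_{W_i^{-1}}\big).$$
Since $W_i$ only grows, an update of window $i$ increases the potential by at most
$$2(y-p)G_i+2(y-\eta(x))\,T_i^\top W_i^{-1}z_i+2\tau_i.$$
The label is independent of the randomization in Step 3. So the first term has nonpositive conditional mean, and the second has conditional mean zero. The number of updates is bounded, so the final potential has expectation at most $2V\Xi$. By Markov's inequality, with probability at least $1-1/\Lambda$,
$$\sqrt{\tau_i}\,\|S_i-T_i\|_{W_i^{-1}}\le\sqrt{4\tau_iV\Xi\Lambda}=a_i/4\quad\text{for all }i.\tag{13}$$

**Accepted points are accurate.** Fix a window $i$, and drop its index from $a,\tau,u,f,W,N,S,T$. Let $F=\sum|\langle u,z\rangle|$, summed over its updates. For the final $W$, each update satisfies $|\langle u,z\rangle|\le\sqrt\tau\|u\|_W$. Therefore
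$$\|u\|_W^2=\gamma^2\|u\|_2^2+\sum\langle u,z\rangle^2\le\|u\|_W\big(\gamma\|u\|_2+\sqrt\tau F\big),$$
which gives $\|u\|_W\le\sqrt\tau(1+F)$.

Every forecast $p$ used with this window satisfies $|p-p_i|\le a/2$. The sign of $f$ is that of $\eta-p_i$, and $|f|>1$ implies $|\eta-p_i|>2a$. Treating $|f|>1$ and $|f|\le1$ separately, we obtain
$$(\eta-p)f\ge a|f|-\tfrac32a.$$
Multiply by $\theta\le1$, sum over the updates, and use (13):
$$aF-\tfrac32aN\le\langle u,S-T\rangle\le\tfrac a4(1+F).$$
Thus $F\le2N+1/3$. Any $x$ in the support that this window accepts therefore has
$$|f(x)|\le\sqrt\tau\|u\|_W\le\tau(1+F)\le4\Xi.$$
By Lemma 3 and (1), $|\eta(x)-p_i|\le L'a\le\frac12\max\{\Delta,|p_i-c|\}$. So $b_c$ is correct at every accepted point with $|\eta-c|\ge2\Delta=\Delta_*$.

**Conclusion.** If the unaccepted inputs have mass above $\epsilon$, the current state survives $\lceil\Lambda/\epsilon\rceil$ draws with probability at most $e^{-\Lambda}$. There are at most $n+1$ states. Hence (9) holds except with probability $1/\Lambda+(n+1)e^{-\Lambda}$.

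The procedure is called $O(\log(1/\epsilon))$ times. For a large enough constant in $\Lambda$, all calls and all rate estimates succeed with probability at least $0.9$. The arguments for Settings 1 and 2 in Appendix A.4 now apply unchanged. The stream length is $\tilde O(n/\epsilon+1/\epsilon^2)$, and each input is processed in time polynomial in $V$ and $d$. ∎
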